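\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\Ext}{{\textstyle\bigwedge}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\rCP}{{\rm rank}_{\rm CP}}
\newcommand{\rS}{{\rm rank}_{\rm Sym}}
\newcommand{\bCP}{\underline{\rm rank}_{\rm CP}}
\newcommand{\bS}{\underline{\rm rank}_{\rm Sym}}

\begin{document}

\title{On the border rank of join tensors with applications to LCM tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"obius inversion expresses a join tensor of dimension $n\geq2$ and order $d$ as a linear combination of rank-1 tensors. Let $r$ be the number of nonzero coefficients. We prove, for every join semilattice and every function on it, that the symmetric border rank equals $r$ whenever $d\geq n+2$, and that this bound on $d$ is best possible. When nonsymmetric terms are allowed, the border rank equals $r$ for $d\geq n+C\sqrt{n\log n}$, and the decomposition is the only one with at most $r$ terms for $d\geq n+C\log n$. Here $C$ is an absolute constant. Unfolding matrices, by contrast, require $d\geq 2n$ in general. For tensors $f(\lcm(i_1,\ldots,i_d))$ on $\{1,\ldots,n\}$, the order from which the decomposition attains the border rank for every $f$ is $\pi(n)+O(\sqrt n)$.
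\end{abstract}

\noindent\textbf{AMS classification:} 15A69; 06A12; 14N07

\section{Introduction}

Much of the theory of meet and join matrices, from the determinant of Smith~\cite{smith} to its lattice-theoretic form due to Lindstr\"om~\cite{lindstrom}, comes from one factorization. The matrix is written as $E\Lambda E^{\rm T}$, where $E$ is Boolean and the diagonal matrix $\Lambda$ is found by M\"obius inversion. If the index set is closed under the semilattice operation, then $E$ is invertible, and the rank is the number of nonzero M\"obius coefficients. Meet tensors on closed sets have the same structure, which has been used to study their hyperdeterminants~\cite{luque} and eigenvalues~\cite{ilmonen,hik}.

Kaarnioja~\cite{kaarnioja} removed the closedness assumption. He gave a polyadic decomposition of the order $d$ join tensor on an arbitrary $n$-element subset of a join semilattice, which we call the \emph{M\"obius decomposition}. Its factor matrix $E$ has $n$ rows and up to $2^n-1$ columns, so it is no longer clear that all the terms are needed. Kaarnioja proved that they are, provided that $d\geq 2n$ and no coefficient vanishes. His proof bounds the rank of an unfolding matrix, and this method cannot go further in general: on the free semilattice with $n$ generators, the unfolding matrices have rank less than $2^n-1$ for all $d<2n$, and at most $(\frac12+o(1))2^n$ for $d=n+O(\log n)$.

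For tensors, a minimal decomposition may still be wasteful. A tensor of rank $r$ can be a limit of tensors of smaller rank~\cite{desilva}, in which case fewer terms represent it to any prescribed accuracy. The number of terms that remain necessary under such approximation is the \emph{border rank}. The symmetric and nonsymmetric problems must also be treated separately, since the two ranks of a symmetric tensor can differ (see~\cite{lovitz}).

In this paper, we show that the M\"obius decomposition becomes optimal in all of these senses at order $(1+o(1))n$. Let $n\geq2$, let $r$ be the number of nonzero M\"obius coefficients, and put $L=1+\lceil\log_4(n+2)\rceil$. With no assumption on the semilattice or on the function, Theorem~\ref{main} gives the following.
\begin{itemize}
\item If $d\geq n+2$, then the symmetric border rank is $r$.
\item If $d\geq n+2+16L+6\sqrt{Ln}$, then the border rank is $r$, even when the approximating terms are not symmetric.
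\item If $d\geq n+4+16L$, then the canonical rank is $r$ and the minimal decomposition is unique.
\end{itemize}
For every $n\geq 2$, all three conclusions can fail at $d=n+1$. The first threshold is therefore exact, and the other two are exact in their leading term. For tensors $f(\lcm(i_1,\ldots,i_d))$ on $\{1,\ldots,n\}$, the role of $n$ is taken over by the number $\pi(n)$ of primes up to $n$.

Exact ranks of comparable size are known for monomials. Their symmetric ranks were found by apolarity~\cite{rs,ccg}, and this approach has recently yielded the canonical rank of the permanent tensor~\cite{monomials}. Those arguments concern exact decompositions and do not pass to limits. We work instead with flattenings in the sense of Landsberg and Ottaviani~\cite{lo}, that is, with matrices that depend linearly on the tensor. Our aim is to recover the factorization $E\Lambda E^{\rm T}$ in block form, with an outer factor of full or nearly full rank.

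In the symmetric case, full rank is achieved by the Schur functor of staircase shape. The corresponding vector bundle is an Ulrich bundle constructed by Eisenbud and Schreyer~\cite{es}, and flattenings of this shape were proposed for monomials by Oeding~\cite{oeding}. In the nonsymmetric case, we use the recursive Koszul flattenings of Hauenstein, Oeding, Ottaviani, and Sommese~\cite{hoos}. Han, Ju, and Kim~\cite{hjk} computed the ranks of such flattenings for the determinant and, by computer, for permanents of order at most seven. To estimate the rank on join tensors, we split the outer factor into Schur functors and prove that nearly all of its dimension is carried by shapes close to the staircase. A further argument turns this nearly exact estimate into uniqueness.

The paper proceeds as follows. Section~\ref{prelims} collects definitions and the classical results that we need. The flattenings are constructed in Section~\ref{flat}. In Section~\ref{ranks}, we deduce the rank formulae and examine their sharpness. LCM tensors are treated in Section~\ref{lcmsec}, and Section~\ref{concl} discusses the remaining questions.

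\section{Notations and preliminaries}\label{prelims}

\subsection{Join tensors}

Let $(P,\preceq,\vee)$ be a join semilattice, $S=\{x_1,\ldots,x_n\}\subset P$, and $f\colon P\to\C$. The order $d$ \emph{join tensor} $[S_d]_f$ has the entries
\[
([S_d]_f)_{i_1,\ldots,i_d}=f(x_{i_1}\vee\cdots\vee x_{i_d}).
\]
We write $S^{\vee d}$ for the finite poset of all joins $x_{i_1}\vee\cdots\vee x_{i_d}$, and $\mu$ for its M\"obius function. For $y\in S^{\vee d}$, let $e_y\in\{0,1\}^n$ be the indicator vector of $\{i\mid x_i\preceq y\}$. These vectors are nonzero. They are also distinct, because $y$ is the join of the elements of $S$ below it.

\begin{theorem}[cf.~{\cite[Theorem~3.1]{kaarnioja}}]\label{mobius}
The join tensor has the M\"obius decomposition
\begin{equation}\label{decomp}
[S_d]_f=\sum_{y\in S^{\vee d}}c_y\,e_y^{\otimes d},\qquad c_y=\sum_{y'\in S^{\vee d}:\,y\preceq y'}\mu(y,y')f(y').
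\end{equation}
\end{theorem}

Equivalently, the coefficients are determined by $f(y)=\sum_{y'\succeq y}c_{y'}$. In particular, every choice of coefficients arises from some $f$.

\subsection{Rank and border rank}

All tensors are complex. A \emph{rank-1 tensor} is a nonzero tensor $v_1\otimes\cdots\otimes v_d$. The \emph{canonical rank} $\rCP A$ is the least number of rank-1 tensors with sum $A$. For symmetric $A$, the \emph{symmetric rank} $\rS A$ is defined in the same way using only terms $c\,v^{\otimes d}$. The \emph{border rank} $\bCP A$ is the least $R$ such that $A$ is a limit of tensors of canonical rank at most $R$, and the \emph{symmetric border rank} $\bS A$ is defined analogously. Thus
\begin{equation}\label{chain}
\bCP A\leq\rCP A\leq\rS A,\qquad \bCP A\leq\bS A\leq\rS A.
\end{equation}
When convenient, we identify symmetric tensors with forms in $t=(t_1,\ldots,t_n)$, so that $v^{\otimes d}$ corresponds to $(v\cdot t)^d$.

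\begin{example}
A minimal M\"obius decomposition need not attain the border rank. Let $x_1,x_2$ be incomparable, $f(x_1)=f(x_2)=3$, and $f(x_1\vee x_2)=-1$. For $d=3$, the decomposition~\eqref{decomp} reads
\[
4t_1^3+4t_2^3-(t_1+t_2)^3=3(t_1-t_2)^2(t_1+t_2).
\]
Up to a change of basis, this is the standard tensor of rank $3$ and border rank $2$~\cite{desilva}.
\end{example}

A \emph{flattening of weight} $\rho$ is a linear map $\Phi$ from tensors of a fixed format to matrices, or to bilinear forms, such that $\rank\Phi(T)\leq\rho$ for every rank-1 tensor $T$. A \emph{symmetric flattening} is defined only on symmetric tensors, and the bound is required for $T=v^{\otimes d}$. Matrix rank is subadditive and cannot increase in a limit. Hence
\begin{equation}\label{principle}
\rank\Phi(A)\leq\rho\,\bCP A\qquad\text{or}\qquad\rank\Phi(A)\leq\rho\,\bS A,
\end{equation}
respectively. We also use Sylvester's inequality in the following form: if $G$ and $G'$ have $m$ rows and $\Lambda$ is an $m\times m$ matrix, then
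\begin{equation}\label{sylvester}
\rank(G^{\rm T}\Lambda G')\geq\rank\Lambda-(m-\rank G)-(m-\rank G').
\end{equation}

\subsection{Schur functors}\label{schur}

Let $N\geq1$ and $V=\C^{N+1}$. We denote by $\Sc_\lambda$ the Schur functor of a partition $\lambda$, with $\Sc_{(k)}$ the $k$th symmetric power, and by $\lambda'$ the conjugate partition. If $\Ext U$ is the full exterior algebra of a vector space $U$, then the skew Cauchy formula~\cite[Section~2.3]{weyman} gives an isomorphism
\begin{equation}\label{cauchy}
(\Ext U)^{\otimes N}\cong\Ext(U\otimes\C^N)\cong\bigoplus_\lambda\Sc_\lambda U\otimes\Sc_{\lambda'}\C^N,
\end{equation}
which is natural in $U$. If $\dim U=N$, the nonzero summands are those for which $\lambda$ fits in an $N\times N$ square.

To a partition $\lambda$ with at most $N$ parts, we attach the strictly increasing sequence
\[
a_i(\lambda)=\lambda_{N+1-i}+i,\qquad i\in\{1,\ldots,N\}.
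\]
For a finite set $I$ of integers, let $\Delta(I)$ be the product of the differences $a'-a$ over all $a<a'$ in $I$. Weyl's dimension formula states that
\[
\dim\Sc_\lambda\C^N=\Delta(\{a_1(\lambda),\ldots,a_N(\lambda)\})/\Delta(\{1,\ldots,N\}).
\]

Let $\mathcal Q$ be the vector bundle on the projective space $\mathbb P(V)$ whose fibre at the line $\C v$ is $V/\C v$. It has rank $N$, and $\det\mathcal Q\cong\mathcal O(1)$. We write $\mathcal F(j)=\mathcal F\otimes\mathcal O(j)$.

\begin{theorem}[Bott, cf.~{\cite[Section~4.1]{weyman}}]\label{bott}
Let $\lambda$ have at most $N$ parts and let $j\in\mathbb Z$. If $H^i(\mathbb P(V),(\Sc_\lambda\mathcal Q)(-j))\neq0$, then exactly $i$ of the numbers $a_1(\lambda),\ldots,a_N(\lambda)$ are smaller than $j$. For $b\geq0$, the space $H^0(\mathbb P(V),(\Sc_\lambda\mathcal Q)(b))$ is an irreducible representation of ${\rm GL}(V)$.
\end{theorem}

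\section{Flattenings of join tensors}\label{flat}

\subsection{Interpolation on the polyadic factors}

We first isolate the property of the vectors $e_y$ on which the proofs depend. A \emph{configuration} is a finite set $Z\subset\C^n$ of nonzero, pairwise nonproportional vectors. We call a family of vectors in $V=\C^{N+1}$ \emph{quadratic} if its members are nonzero and pairwise nonproportional, and are common zeros of $N$ quadratic forms that have only finitely many common zeros in $\mathbb P(V)$.

\begin{definition}\label{type}
A configuration $Z$ has \emph{type} $(N,s)$, where $N\geq1$ and $s\geq0$, if there is a linear map $\varphi\colon\C^n\to V$ with the following property. For every $z\in Z$, there is a form $g_z$ of degree $s$ on $\C^n$ such that $g_z(z)\neq0$ and the family
\[
\bigl(\varphi(w)\bigr)_{w\in Z,\ g_z(w)\neq0}
\]
is quadratic. For such a configuration, we set
\begin{equation}\label{DL}
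D=N+2s+1,\qquad L=1+\lceil\log_4D\rceil.
\end{equation}
We say that $Z$ is \emph{cut out by cubics} if every nonzero common zero of the cubic forms vanishing on $Z$ is proportional to an element of $Z$.
\end{definition}

A configuration cut out by quadratic forms is also cut out by cubics, as one sees by multiplying these forms by the coordinates.

\begin{proposition}\label{cubes}
Let $n\geq2$. The configuration $\{0,1\}^n\setminus\{0\}$ has type $(n-1,1)$, and the configuration $\{z\in\{0,1\}^n\mid z_1=1\}$ has type $(n-1,0)$. Both are cut out by cubics.
\end{proposition}
\begin{proof}
Fix $i$. A nonzero common zero of the $n-1$ forms $t_j(t_j-t_i)$, $j\neq i$, has $t_i\neq0$. Up to scaling, the nonzero common zeros are therefore exactly the Boolean vectors with $i$th entry $1$. Taking $\varphi$ to be the identity, this proves the claims about the second configuration. For the first one, take $g_z=t_i$ for some $i$ with $z_i=1$. Finally, the cubics $t_it_j(t_i-t_j)$ vanish simultaneously if and only if all nonzero coordinates are equal.
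\end{proof}

For the rest of this section, $Z$ is a configuration of type $(N,s)$. Note that $\varphi(z)\neq0$ for $z\in Z$, so $Q_z=V/\C\varphi(z)$ has dimension $N$. We write $u\mapsto u_z$ for any map induced by the projection $V\to Q_z$. Let $\mathcal P_h$ be the space of forms of degree $h$ on $\C^n$, and fix a linear form $\ell$ that vanishes nowhere on $Z$.

\begin{definition}
Let $b\geq0$ be an integer. A partition $\lambda$ with at most $N$ parts is \emph{$b$-admissible} if $a_i(\lambda)\geq2i-b$ for all $i\in\{1,\ldots,N\}$.
\end{definition}

\begin{theorem}\label{interpolation}
If $\lambda$ is $b$-admissible, then the evaluation map
\[
\Sc_\lambda V\otimes\mathcal P_{s+b}\to\bigoplus_{z\in Z}\Sc_\lambda Q_z,\qquad u\otimes g\mapsto(g(z)u_z)_{z\in Z},
\]
is surjective.
\end{theorem}
\begin{proof}
Fix $z\in Z$, and let $Y\subset\mathbb P(V)$ be the finite scheme defined by the $N$ quadratic forms that Definition~\ref{type} associates with $z$. These forms are a regular sequence. With $\mathcal F=(\Sc_\lambda\mathcal Q)(b)$, their Koszul complex gives an exact sequence
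\[
0\to\mathcal K_N\to\cdots\to\mathcal K_1\to\mathcal F\to\mathcal F|_Y\to0,\qquad\mathcal K_i=\mathcal F(-2i)^{\oplus\binom Ni}.
\]
Let $\mathcal B_i$ be the image of $\mathcal K_i$ in the next term, and let $\mathcal B_{N+1}=0$. Since $a_i(\lambda)\geq2i-b$, fewer than $i$ of the numbers $a_j(\lambda)$ are smaller than $2i-b$. Theorem~\ref{bott} gives $H^i(\mathcal K_i)=0$ for $1\leq i\leq N$. The sequences $0\to\mathcal B_{i+1}\to\mathcal K_i\to\mathcal B_i\to0$ then yield injections
\[
H^1(\mathcal B_1)\hookrightarrow H^2(\mathcal B_2)\hookrightarrow\cdots\hookrightarrow H^{N+1}(\mathcal B_{N+1})=0.
\]
Thus $H^0(\mathcal F)\to H^0(\mathcal F|_Y)$ is surjective. Since $Y$ is finite, the values of a section of $\mathcal F$ at the points of $Y$ can be prescribed freely.

The multiplication map $\Sc_\lambda V\otimes H^0(\mathcal O(b))\to H^0(\mathcal F)$ is nonzero and equivariant, and its target is irreducible. Hence it is surjective. Given $\xi\in\Sc_\lambda Q_z$, we can therefore find $u^{(j)}\in\Sc_\lambda V$ and forms $p_j$ of degree $b$ on $V$ such that
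\[
\sum_jp_j(\varphi(w))\,u^{(j)}_w=\begin{cases}\xi,&\text{if }w=z,\\0,&\text{if }w\in Z\setminus\{z\}\text{ and }g_z(w)\neq0.\end{cases}
\]
The element $g_z(z)^{-1}\sum_ju^{(j)}\otimes g_z\cdot(p_j\circ\varphi)$ evaluates to $\xi$ at $z$ and to zero at every other element of $Z$. As $z$ and $\xi$ were arbitrary, the theorem follows.
\end{proof}

The empty partition is $b$-admissible only for $b\geq N$. This is the case of ordinary polynomial interpolation, which underlies the condition $d\geq2n$. The staircase partition
\[
\delta=(N,N-1,\ldots,1)
\]
satisfies $a_i(\delta)=2i$, and is already $0$-admissible.

\subsection{Construction of a symmetric flattening}

\begin{theorem}\label{symflat}
Let $d\geq D$. There is a symmetric flattening $\Phi$ of order $d$ tensors, of some weight $\rho\geq1$, such that
\[
\rank\Phi\Bigl(\sum_{z\in X}c_zz^{\otimes d}\Bigr)=\rho\,\#X
\]
for every $X\subset Z$ and all nonzero coefficients $c_z$.
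\end{theorem}
\begin{proof}
Put $\rho=\dim\Sc_\delta\C^N$. The dual of the representation $\Sc_\delta\C^N$ has highest weight $(-1,\ldots,-N)$, and adding $N+1$ to each entry gives back $\delta$. Consequently, there is a pairing
\[
\Sc_\delta\mathcal Q\otimes\Sc_\delta\mathcal Q\to(\det\mathcal Q)^{\otimes(N+1)}\cong\mathcal O(N+1)
\]
that is nondegenerate on each fibre. It assigns to $u,u'\in\Sc_\delta V$ a form $\gamma_{u,u'}$ of degree $N+1$ on $V$. For fixed $v\neq0$, the bilinear form $(u,u')\mapsto\gamma_{u,u'}(v)$ is the pullback of a nondegenerate form on $\Sc_\delta(V/\C v)$.

Define a bilinear form on $H=\Sc_\delta V\otimes\mathcal P_s$ by
\[
\Phi(v^{\otimes d})(u\otimes g,u'\otimes g')=\gamma_{u,u'}(\varphi(v))\,g(v)\,g'(v)\,\ell(v)^{d-D}.
\]
The right-hand side is a form of degree $d$ in $v\in\C^n$, so $\Phi$ extends linearly to symmetric tensors. By construction, it has weight $\rho$.

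Let $\Gamma\colon H\to\bigoplus_{z\in X}\Sc_\delta Q_z$ be the evaluation map. Then
\[
\Phi\Bigl(\sum_{z\in X}c_zz^{\otimes d}\Bigr)=\Gamma^{\rm T}\Lambda\Gamma,
\]
where $\Lambda$ is block diagonal and the block at $z$ is $c_z$ times an invertible $\rho\times\rho$ matrix. The map $\Gamma$ is surjective by Theorem~\ref{interpolation} with $b=0$. Hence the product has rank $\rho\,\#X$.
\end{proof}

\begin{remark}
Let $Z=\{z\in\{0,1\}^n\mid z_1=1\}$ and $d=n$. Weyl's formula gives $\dim H=2^{\binom n2}$ and $\rho=2^{\binom{n-1}2}$, so $\Gamma$ is square for $X=Z$. Therefore $\det\Phi(\sum_zc_zz^{\otimes n})$ is a nonzero constant times $\prod_zc_z^{\rho}$. This is an analogue of the Smith--Lindstr\"om determinant for a set that need not be join closed.
\end{remark}

\subsection{The proportion of admissible partitions}

Theorem~\ref{symflat} gives no control over nonsymmetric rank-1 tensors. To handle these, we will replace $\Sc_\delta V$ by $(\Ext V)^{\otimes N}$. By~\eqref{cauchy}, this brings in every partition in the $N\times N$ square, with relative dimension
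\begin{equation}\label{measure}
\Pr(\lambda)=2^{-N^2}\dim\Sc_\lambda\C^N\cdot\dim\Sc_{\lambda'}\C^N.
\end{equation}
This probability measure is a Krawtchouk ensemble~\cite{johansson,bo}. The next proof combines two known ideas: counting variables of determinantal processes are sums of independent Bernoulli variables~\cite{hkpv}, and matrices of low displacement rank have rapidly decaying singular values~\cite{bt}. We include the details.

\begin{theorem}\label{concentration}
Let $k$ and $L$ be positive integers with $4^L\geq4N$. Under the measure~\eqref{measure},
\[
\Pr(\lambda\text{ is not $8kL$-admissible})<\tfrac12\,2^{-8k^2L}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to independent variables.} The map $\lambda\mapsto I=\{a_1(\lambda),\ldots,a_N(\lambda)\}$ is a bijection onto the $N$-element subsets of $\Omega=\{1,\ldots,2N\}$. The complement of $I$ is $I^c=\{N+j-\lambda'_j\mid1\leq j\leq N\}$; see~\cite[Chapter~I, (1.7)]{macdonald}. By Weyl's formula, $\Pr(I)$ is proportional to $\Delta(I)\Delta(I^c)$. In particular, $I$ and $I^c$ have the same distribution. For $1\leq m<2N$, the variable
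\[
\nu_m=\#(I\cap\{1,\ldots,m\})
\]
therefore has mean exactly $m/2$.

Counting the differences between elements of $I$ and elements of $\Omega$ gives
\[
\prod_{a\in I}(a-1)!\,(2N-a)!=\frac{\Delta(I)\Delta(\Omega)}{\Delta(I^c)}.
\]
Thus $\Pr(I)$ is proportional to $\Delta(I)^2\prod_{a\in I}w(a)$, where $w(a)=\binom{2N-1}{a-1}$. Let $\mathcal H\subset\mathbb R^{2N}$ consist of the vectors $(\sqrt{w(a)}\,p(a))_{a\in\Omega}$, where $p$ is a real polynomial of degree less than $N$. Let the columns of the $2N\times N$ matrix $U$ be an orthonormal basis of $\mathcal H$. By the Vandermonde and Cauchy--Binet formulae, $\Pr(I)=(\det U_I)^2$, where $U_I$ is the submatrix with rows in $I$.

Fix $m$, and write the orthogonal projection onto $\mathcal H$ as
\[
K=UU^{\rm T}=\begin{pmatrix}K_1&B\\B^{\rm T}&K_2\end{pmatrix},
\]
where $K_1$ is $m\times m$. Let $\Pi$ be the projection onto the first $m$ coordinates. Another application of Cauchy--Binet gives
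\[
\mathbb E\,e^{\tau\nu_m}=\det\bigl(U^{\rm T}({\rm Id}+(e^\tau-1)\Pi)U\bigr)=\det\bigl({\rm Id}+(e^\tau-1)K_1\bigr).
\]
Hence $\nu_m$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K_1$. Since $K_1-K_1^2=BB^{\rm T}$, their variances are the squares of the singular values $\sigma_1\geq\sigma_2\geq\cdots$ of $B$, where the list is extended by zeros. In particular, $\|B\|=\sigma_1\leq\frac12$.

\emph{Step 2: decay of the variances.} Let $J$ be the diagonal matrix with entries $2(a-m)-1$, $a\in\Omega$. These are odd integers of absolute value less than $4^L$, and exactly the first $m$ are negative. Multiplication by $J$ raises the degree of a polynomial by one, so $({\rm Id}-K)JK$ has rank at most one. It follows that
\[
JK-KJ=({\rm Id}-K)JK-KJ({\rm Id}-K)
\]
has rank at most two. For a positive even integer $\alpha$, the matrices $J\pm\alpha$ are invertible, and the commutator of $K$ with
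\[
M_\alpha=(J-\alpha)(J+\alpha)^{-1}={\rm Id}-2\alpha(J+\alpha)^{-1}
\]
also has rank at most two. For $h\geq1$, put
\[
M=\prod_{j=1}^L(M_{2^{2j-1}})^h=\begin{pmatrix}M_-&0\\0&M_+\end{pmatrix}.
\]
The product rule for commutators gives $\rank(MK-KM)\leq2hL$.

Every $x\in[1,4^L]$ lies within a factor two of some $\alpha=2^{2j-1}$ with $1\leq j\leq L$. For this $\alpha$ we have $|x-\alpha|/(x+\alpha)\leq\frac13$, and for all other $\alpha$ the ratio is at most one. Replacing $x$ by $-x$ inverts these ratios. Therefore $\|M_+\|\leq3^{-h}$ and $\|M_-^{-1}\|\leq3^{-h}$. The upper right block of $MK-KM$ is $M_-B-BM_+$, so $B$ differs from $M_-^{-1}BM_+$ by a matrix of rank at most $2hL$. We conclude that $\sigma_{2hL+1}\leq\frac12\,9^{-h}$, and hence
\begin{equation}\label{variances}
\sum_{j>2kL}\sigma_j^2\leq\frac{2L}{4}\sum_{h\geq k}81^{-h}\leq L\cdot81^{-k}.
\end{equation}

\emph{Step 3: the tail bound.} If $\xi$ is centred, $|\xi|\leq1$, and $\mathbb E\,\xi^2=\sigma^2$, then for $\tau>0$ we have both $\mathbb E\,e^{\tau\xi}\leq e^\tau$ and $\mathbb E\,e^{\tau\xi}\leq1+\sigma^2e^\tau$. Take $\tau=4k$. Apply the first bound to the $2kL$ centred Bernoulli variables of largest variance, or to all of them if there are fewer, and apply the second bound to the rest. By~\eqref{variances} and $e^4<81$,
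\[
\mathbb E\,e^{4k(\nu_m-m/2)}\leq\exp(8k^2L+L)\leq e^{9k^2L}.
\]
Markov's inequality gives $\Pr(\nu_m\geq m/2+4kL)\leq e^{-7k^2L}$.

If $\lambda$ is not $8kL$-admissible, then $m=a_i(\lambda)<2i-8kL$ for some $i$. In that case $m<2N$ and $\nu_m=i>m/2+4kL$. Summing over $m$ and using $e^7>2^{10}$, we bound the probability in question by
\[
2Ne^{-7k^2L}<\tfrac12\,4^L\,2^{-10k^2L}\leq\tfrac12\,2^{-8k^2L}.\qedhere
\]
\end{proof}

\subsection{Construction of a nonsymmetric flattening}

We return to the configuration $Z$, with $D$ and $L$ as in~\eqref{DL}. Note that $4^L\geq4D>4N$.

\begin{theorem}\label{genflat}
Let $k\geq1$ be an integer and $d\geq D-1+16kL$. There is a flattening $\Phi$ of order $d$ tensors, of weight $\rho=2^{N^2}$, such that
\[
\rank\Phi\Bigl(\sum_{z\in X}c_zz^{\otimes d}\Bigr)>\bigl(1-2^{-8k^2L}\bigr)\rho\,\#X
\]
for every nonempty $X\subset Z$ and all nonzero coefficients $c_z$.
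\end{theorem}
\begin{proof}
Identify $\Ext^{N+1}V$ with $\C$. For $v\in V$ and $\omega,\omega'\in\Ext V$, let $\beta_v(\omega,\omega')$ be the component of $v\wedge\omega\wedge\omega'$ of degree $N+1$. The bilinear form $\beta_v$ depends linearly on $v$. If $v\neq0$, then extending $v$ to a basis shows that $\beta_v$ is the pullback of a nondegenerate form on $\Ext(V/\C v)$, so it has rank $2^N$.

Put $b=8kL$ and $h=s+b$, so that $d\geq N+2h$. Let $\mathcal M_h$ be the space of $h$-linear forms on $\C^n$, and let $H=(\Ext V)^{\otimes N}\otimes\mathcal M_h$. For $T=v_1\otimes\cdots\otimes v_d$, define a bilinear form on $H$ by
\begin{align*}
\Phi(T)(u\otimes g,u'\otimes g')={}&(\beta_{\varphi(v_1)}\otimes\cdots\otimes\beta_{\varphi(v_N)})(u,u')\,g(v_{N+1},\ldots,v_{N+h})\\
&\times g'(v_{N+h+1},\ldots,v_{N+2h})\prod_{j>N+2h}\ell(v_j).
\end{align*}
This expression is linear in each $v_j$, and the form has rank at most $(2^N)^N=\rho$. It therefore defines a flattening of weight $\rho$.

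Let $W_z=(\Ext Q_z)^{\otimes N}$, a space of dimension $\rho$, and consider
\[
\Gamma\colon H\to\bigoplus_{z\in X}W_z,\qquad u\otimes g\mapsto(g(z,\ldots,z)u_z)_{z\in X}.
\]
As in the symmetric case, $\Phi(\sum_zc_zz^{\otimes d})=\Gamma^{\rm T}\Lambda\Gamma$ with $\Lambda$ block diagonal and invertible.

Let $W_z'\subset W_z$ be the sum of the summands in~\eqref{cauchy} with $b$-admissible $\lambda$. The decomposition~\eqref{cauchy} commutes with the projections $V\to Q_z$, and every form of degree $h$ is the restriction of an $h$-linear form to the diagonal. Theorem~\ref{interpolation}, applied to each admissible summand, shows that the image of $\Gamma$ contains $\bigoplus_{z\in X}W_z'$. By Theorem~\ref{concentration}, the codimension of $W_z'$ in $W_z$ is less than $\frac12\,2^{-8k^2L}\rho$. Hence
\[
\rho\,\#X-\rank\Gamma<\tfrac12\,2^{-8k^2L}\rho\,\#X,
\]
and~\eqref{sylvester} completes the proof.
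\end{proof}

\section{On the rank of join tensors}\label{ranks}

In the next two subsections, $Z$ is a configuration of type $(N,s)$, the numbers $D$ and $L$ are given by~\eqref{DL}, and
\begin{equation}\label{A}
A=\sum_{z\in X}c_zz^{\otimes d},\qquad X\subset Z,\quad r=\#X\geq1,\quad c_z\neq0.
\end{equation}

\subsection{On the border rank}

\begin{theorem}\label{border}
Let $A$ be as in~\eqref{A}.
\begin{itemize}
\item[\rm(i)] If $d\geq D$, then $\bS A=r$.
\item[\rm(ii)] If $d\geq D+16L$, then $\bCP A>(1-(4D)^{-4})\,r$.
\item[\rm(iii)] If $d\geq D+16L+6\sqrt{L\log_2r}$, then $\bCP A=r$.
\end{itemize}
\end{theorem}
\begin{proof}
All four ranks in~\eqref{chain} are at most $r$. Part~(i) follows from~\eqref{principle} and Theorem~\ref{symflat}. In the same way, Theorem~\ref{genflat} gives
\[
\bCP A>r-2^{-8k^2L}r\qquad\text{whenever }d\geq D+16kL.
\]
The choice $k=1$ proves~(ii), since $2^{8L}\geq(4D)^4$. For~(iii), take $k=1+\lfloor\sqrt{(\log_2r)/(8L)}\rfloor$. Then $16kL\leq16L+6\sqrt{L\log_2r}$ and $2^{8k^2L}>r$, so $\bCP A>r-1$.
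\end{proof}

\subsection{On the uniqueness of the decomposition}

Part~(ii) of Theorem~\ref{border} leaves a small relative error. For exact decompositions, the error can be removed by using three further modes.

\begin{theorem}\label{unique}
Let $A$ be as in~\eqref{A}. Suppose that $Z$ is cut out by cubics and $d\geq D+16L+2$. If $A=T_1+\cdots+T_R$ with rank-1 tensors $T_j$ and $R\leq r$, then $R=r$ and the $T_j$ are the tensors $c_zz^{\otimes d}$, $z\in X$, in some order.
\end{theorem}
\begin{proof}
We first treat $d=d_0:=D+16L+2$. Put $\theta=2^{-8L}$. Since $d_0\leq4^{L-1}+16L+2\leq5\cdot4^L$, we have $2\theta<1/d$.

Call a rank-1 tensor \emph{pure} if it is a multiple of $z^{\otimes d}$ for some $z\in Z$. Move all pure terms $T_j$ to the other side of the equation and collect coefficients. After renumbering, we obtain
\begin{equation}\label{reduced}
\sum_{z\in X'}c_z'z^{\otimes d}=T_1+\cdots+T_m,
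\end{equation}
where $X'\subset Z$, all $c_z'$ are nonzero, and none of $T_1,\ldots,T_m$ is pure. Each moved term cancels at most one coefficient, so $\#X'\geq r-(R-m)\geq m$.

If $m=0$, then $X'$ is empty by Theorem~\ref{border}(i). Each of the $r$ original terms has then been cancelled by at least one of the $R\leq r$ terms $T_j$, which gives the assertion. We now assume $m\geq1$ and derive a contradiction.

Let $\mathcal Z$ be the span of the tensors $z^{\otimes3}$, $z\in Z$. A rank-1 tensor in $\mathcal Z$ is symmetric, so it is a multiple of some $v^{\otimes3}$. Every cubic form vanishing on $Z$ then vanishes at $v$, and thus $v$ is proportional to an element of $Z$. Consequently, if $v_1\otimes\cdots\otimes v_d$ is not pure, then $v_1\otimes v_2\otimes v_i\notin\mathcal Z$ for some $i\geq3$. One index $i$ serves for at least $m/d$ of the terms in~\eqref{reduced}. The left-hand side is symmetric, so we may permute the modes and assume that $i=3$.

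Write $T_j=T_j'\otimes T_j''$, where $T_j'$ has order $3$. A complex vector space is not a finite union of proper subspaces. Hence there is a linear functional $q$ that vanishes on $\mathcal Z$ and satisfies $q(T_j')\neq0$ for at least $m/d$ indices $j$. Choose also a linear functional $p$ with $p(z^{\otimes3})\neq0$ for all $z\in Z$.

Let $\Phi$ be the flattening of Theorem~\ref{genflat} for $k=1$ and order $d-3=D-1+16L$. Factor $\Phi(T_j'')=G_j^{\rm T}G_j'$, where $G_j$ and $G_j'$ have $\rho$ rows, and stack these factors into matrices $G$ and $G'$ with $\rho m$ rows. Let $\Lambda_p$ be the diagonal matrix in which each $p(T_j')$ is repeated $\rho$ times, and define $\Lambda_q$ likewise. Contracting the first three modes of~\eqref{reduced} with $p$ and with $q$ gives
\[
G^{\rm T}\Lambda_pG'=\Phi\Bigl(\sum_{z\in X'}c_z'\,p(z^{\otimes3})\,z^{\otimes(d-3)}\Bigr),\qquad G^{\rm T}\Lambda_qG'=0.
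\]
The first matrix has rank at least $(1-\theta)\rho\,\#X'\geq(1-\theta)\rho m$. Thus both $G$ and $G'$ have rank at least $(1-\theta)\rho m$. Applying~\eqref{sylvester} to the second matrix yields
\[
0\geq\rank\Lambda_q-2\theta\rho m\geq\rho m\Bigl(\frac1d-2\theta\Bigr)>0,
\]
which is absurd. This settles the case $d=d_0$.

For $d>d_0$, choose a linear form that vanishes neither on an element of $Z$ nor on a factor of any $T_j$, and contract any $d-d_0$ modes with it. By the case just proved, $R=r$, and the remaining $d_0$ factors of each $T_j$ are proportional to one element of $X$. Since the contracted modes were arbitrary, each $T_j$ is pure. Comparing the terms after any one such contraction identifies the $T_j$ with the tensors $c_zz^{\otimes d}$.
\end{proof}

\subsection{The rank formula and its sharpness}

\begin{theorem}\label{main}
Let $S$ be a subset of a join semilattice $P$ with $\#S=n\geq2$, and let $f\colon P\to\C$ be arbitrary. Let $r$ be the number of nonzero coefficients in~\eqref{decomp}. Put $D=n$ if $S$ has a least element and $D=n+2$ otherwise, and let $L=1+\lceil\log_4D\rceil$.
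\begin{itemize}
\item[\rm(i)] If $d\geq D$, then $\bS[S_d]_f=\rS[S_d]_f=r$.
\item[\rm(ii)] If $d\geq D+16L+6\sqrt{Ln}$, then
\[
\bCP[S_d]_f=\rCP[S_d]_f=\bS[S_d]_f=\rS[S_d]_f=r.
\]
\item[\rm(iii)] If $d\geq D+16L+2$, then $\rCP[S_d]_f=r$, and the nonzero terms of~\eqref{decomp} form the only decomposition into $r$ rank-1 tensors, up to order. Moreover, $\bCP[S_d]_f\geq(1-(4D)^{-4})\,r$.
\end{itemize}
\end{theorem}
\begin{proof}
The case $r=0$ is trivial. The vectors $e_y$ are distinct elements of $\{0,1\}^n\setminus\{0\}$, so $\log_2r<n$. If $x_1$ is the least element of $S$, then every $e_y$ has first entry $1$. By Proposition~\ref{cubes}, Theorems~\ref{border} and~\ref{unique} apply with the stated value of $D$. The remaining equalities follow from~\eqref{chain}.
\end{proof}

Neither value of $D$ can be lowered, even for the largest of the four ranks.

\begin{proposition}\label{sharp}
For every $n\geq2$, there is an $n$-dimensional join tensor of order $n+1$ with $r=2^n-1$ and symmetric rank at most $2^n-2$. For every $n\geq3$, there is an $n$-dimensional join tensor of order $n-1$, on a set with a least element, with $r=2^{n-1}$ and symmetric rank at most $2^{n-2}$.
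\end{proposition}
\begin{proof}
Let $S$ consist of the singletons in the semilattice of subsets of $\{1,\ldots,n\}$ under union. For $d=n+1$, the vectors $e_y$ are all the nonzero Boolean vectors. Write $\sigma=t_1+\cdots+t_n$ and $|z|=z_1+\cdots+z_n$. Taking $n$ successive finite differences of an $(n+1)$th power gives
\[
F_\alpha:=\sum_{z\in\{0,1\}^n}(-1)^{n-|z|}(z\cdot t+\alpha\sigma)^{n+1}=(n+1)!\,\bigl(\alpha+\tfrac12\bigr)\,\sigma\,t_1\cdots t_n
\]
for every $\alpha\in\C$. The form $F_0$ is a join tensor on $S$ with $2^n-1$ nonzero coefficients. Let $\zeta$ be a primitive $(n+1)$th root of unity. Since $\zeta\neq\pm1$, the number $\alpha=-1/(1+\zeta)$ is defined and differs from $-\frac12$. It satisfies $(1+\alpha)^{n+1}=(-\alpha)^{n+1}$, so the terms $z=(0,\ldots,0)$ and $z=(1,\ldots,1)$ of $F_\alpha$ cancel. Hence $F_0=F_\alpha/(2\alpha+1)$ has symmetric rank at most $2^n-2$.

For the second claim, let $N=n-1$, and let $S$ consist of the empty set and $N$ singletons, with corresponding variables $u_0,u_1,\ldots,u_N$. The form
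\[
\sum_{z\in\{0,1\}^N}(-1)^{N-|z|}(u_0+z_1u_1+\cdots+z_Nu_N)^N=N!\,u_1\cdots u_N
\]
is a join tensor on $S$ with $2^N$ nonzero coefficients. The polarization identity
\begin{equation}\label{polarization}
2^{N-1}N!\,u_1\cdots u_N=\sum_{\varepsilon\in\{\pm1\}^N,\ \varepsilon_1=1}\varepsilon_1\cdots\varepsilon_N\,(\varepsilon_1u_1+\cdots+\varepsilon_Nu_N)^N
\end{equation}
represents it with $2^{N-1}$ terms.
\end{proof}

\section{Applications to LCM tensors}\label{lcmsec}

In this section, $P$ is the divisor lattice and $S=\{1,\ldots,n\}$ with $n\geq2$, so that $[S_d]_f$ has the entries $f(\lcm(i_1,\ldots,i_d))$. Let $M_n=\lcm(1,\ldots,n)$. Every divisor of $M_n$ is the least common multiple of at most $\pi(n)$ prime powers in $S$. For $d\geq\pi(n)$, the set $S^{\vee d}$ therefore consists of all
\[
\tau_n=\prod_{p\leq n}(1+\lfloor\log_pn\rfloor)
\]
divisors of $M_n$, where $p$ runs over primes. The unfolding bounds of~\cite{hik,kaarnioja} determine the rank of the LCM tensor for $d\geq2\pi(n)$. We show that asymptotically half of this order suffices.

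\begin{theorem}\label{lcmthm}
For $S=\{1,\ldots,n\}$ and every $f\colon\mathbb Z_+\to\C$, the conclusions of Theorem~\ref{main} hold with
\[
D=\pi(n)+\pi(\sqrt n)+1,\qquad L=1+\lceil\log_4D\rceil,
\]
and with $\sqrt{Ln}$ replaced by $\sqrt{L\log_2\tau_n}$. On the other hand, for $d=\pi(n)-\pi(\sqrt n)$ there is a function $f$ with $r>0$ and $\rS[S_d]_f\leq r/2$.
\end{theorem}
\begin{proof}
Call a prime \emph{large} if it lies in $(\sqrt n,n]$. The number of large primes is $N=\pi(n)-\pi(\sqrt n)$, and $N\geq1$ by Bertrand's postulate. For each divisor $y$ of $M_n$, let $e_y$ be the indicator vector of $\{i\leq n:i\mid y\}$, and let $Z$ be the set of these $\tau_n$ vectors. By Theorems~\ref{border} and~\ref{unique}, the first assertion follows once we show that $Z$ has type $(N,\pi(\sqrt n))$ and is cut out by cubics.

Let $\varphi$ retain the coordinate $t_1$ and the coordinates $t_p$ for large primes $p$. For $y=\prod_pp^{m_p}$, put
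\[
g_{e_y}(t)=\prod_{p\leq\sqrt n}\bigl(t_{p^{m_p}}-t_{p^{m_p+1}}\bigr),
\]
where $t_i$ is read as zero for $i>n$. This form is nonzero at $e_{y'}$ exactly when $y'$ and $y$ have the same exponents at all primes $p\leq\sqrt n$. A large prime divides $M_n$ only once, so $\varphi$ maps these $e_{y'}$ bijectively onto the Boolean vectors in $\C^{N+1}$ with first entry $1$. This family is quadratic, which establishes the type.

The quadratic forms $t_it_j-t_1t_{\lcm(i,j)}$, where $\lcm(i,j)\leq n$, vanish on $Z$. Let $t\neq0$ be a common zero. The equations with $i=j$ show that, after scaling, $t_1=1$ and $t$ is Boolean. The other equations show that $t_j\leq t_i$ when $i\mid j$, and that $t_{ij}=t_it_j$ for coprime $i,j$ with $ij\leq n$. Hence $t=e_y$, where $y$ is the least common multiple of the prime powers $q\leq n$ with $t_q=1$. Thus $Z$ is cut out by cubics.

For the second assertion, let $d=N$. Let $f(m)=1$ if all large primes divide $m$, and $f(m)=0$ otherwise. An integer $i\leq n$ has at most one large prime factor, so the form of $[S_N]_f$ is
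\[
N!\prod_{p\text{ large}}\ \sum_{i\leq n:\,p\mid i}t_i.
\]
By~\eqref{polarization}, its symmetric rank is at most $2^{N-1}$. Let $\Theta$ be the product of the large primes. For $m\mid\Theta$, let $C(m)$ be the sum of the coefficients $c_y$ with $\gcd(y,\Theta)=m$. Each such $m$ lies in $S^{\vee N}$, so $f(m)=\sum_{m\mid m'\mid\Theta}C(m')$. M\"obius inversion gives $C(m)=\pm1$ for all $2^N$ divisors $m$ of $\Theta$. Therefore $r\geq2^N$.
\end{proof}

\begin{corollary}\label{lcmcoro}
For each of the four ranks in~\eqref{chain}, the least $d_0$ such that the M\"obius decomposition on $\{1,\ldots,n\}$ attains this rank for all $f$ and all $d\geq d_0$ satisfies
\[
d_0=\pi(n)+O(\sqrt n).
\]
For $f(m)=m^\alpha$ with real $\alpha\neq0$ and $d\geq\pi(n)$, we have $r=\tau_n$. In particular, the LCM tensor has symmetric border rank $\tau_n$ for $d\geq\pi(n)+\pi(\sqrt n)+1$, and border rank $\tau_n$ for $d\geq\pi(n)+C\sqrt n$, where $C$ is an absolute constant.
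\end{corollary}
\begin{proof}
We have $L=O(\log n)$. By Chebyshev's estimate,
\[
\log_2\tau_n\leq\pi(n)+\pi(\sqrt n)\log_2(1+\log_2n)=O(n/\log n).
\]
Thus $\sqrt{L\log_2\tau_n}=O(\sqrt n)$, and Theorem~\ref{lcmthm} gives both bounds on $d_0$. For $f(m)=m^\alpha$ and $d\geq\pi(n)$, the coefficients are $c_y=y^\alpha\prod_{p\mid M_n/y}(1-p^\alpha)$, and none of them vanishes.
\end{proof}

\begin{example}
For $n=20$, we have $D=11$ and $\tau_{20}=960$. The $20$-dimensional LCM tensors of orders $12$ and $14$, whose storage costs were computed in~\cite{kaarnioja}, thus have symmetric rank and symmetric border rank exactly $960$. Both orders lie below the value $2\pi(20)=16$ needed by the unfolding bounds.
\end{example}

\section{Conclusions}\label{concl}

For join matrices on closed sets, the rank is the number of nonzero M\"obius coefficients. We have shown that the same rule gives the border rank of join tensors on arbitrary $n$-element sets once the order reaches $(1+o(1))n$, and that the leading constant cannot be reduced. In this range, the M\"obius decomposition is unique, and a nonzero join tensor lies at a positive distance from all tensors with fewer terms. The proofs use only the equations satisfied by the factor vectors, so Theorems~\ref{border} and~\ref{unique} also apply outside lattice theory.

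The threshold is exact for the symmetric ranks. For the nonsymmetric ranks, we have not determined whether the additional terms of order $\log n$ and $\sqrt{n\log n}$ are necessary, and our constants improve on the condition $d\geq2n$ only for large $n$. We know of no join tensor of order $d\geq n+2$ whose border rank is smaller than $r$. It would also be useful to bound the distance from a join tensor to the tensors of lower rank, since this would limit the accuracy of any shorter numerical decomposition.

\end{document}
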